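# Multivariable Extremum Seeking for Stefan PDEs: A Sharp Threshold for Convergence with Phase Maintenance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the maximization of an unknown strongly concave map of $n\ge2$ melting interfaces, each governed by a one-phase Stefan PDE with input delay. The liquid must never fall below its melting temperature. Controllers are deterministic and measurements are exact. Suppose that the curvature of the map lies between two known bounds of ratio $\kappa$, and that the maximizer lies in a known ball that heating can reach. We prove that convergence to the maximizer can be guaranteed if and only if $\kappa<(\sqrt n+1)/(\sqrt n-1)$. Below this threshold, a controller that measures only the map output, and knows bounds on the delays and diffusivities, makes the actual closed loop converge exponentially. Above it, we determine the least worst-case error within a factor $1+\mathcal O(n^{-1/2})$. For a general compact convex set of Hessians we give an algebraic criterion that is sufficient for convergence. For a plant initially at rest it is also necessary, up to an arbitrarily small enlargement of the set. The criterion extends to several heaters in a body of any dimension, with a root-exponential rate. There, necessity is proved for nonnegative inputs whose totals can be recovered stably from the final melt.

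## 1. Introduction

Extremum seeking (ES) steers a plant to the optimum of a performance map that can be measured but is not known. Its stability theory began with [1] and now includes multivariable maps [2], input delays [3], and actuation through partial differential equations (PDEs) on fixed domains [4]. For delays and the heat equation, exponential convergence to the exact optimum was obtained in [5].

Galvão, Oliveira and Krstić [6] brought ES to the Stefan problem, where the argument of the map is the position of a melting front; see also [7, Sec. XIII]. They treated one interface and proved stability of an average system, assuming that the model remains physically valid on average. They left the convergence of the actual loop open, and they noted that their sinusoidal probing can violate phase maintenance. Designs that do maintain the phase are available when the setpoint is known [8, 9, 10].

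The underlying difficulty is that an interface cannot retreat while the liquid stays at or above its melting temperature. Every overshoot is permanent. With several interfaces there is a further obstacle: advancing one interface may improve the output now, although that interface should have stayed where it is once the others have moved.

In this paper we determine when the optimum can be found under this constraint, for strongly concave maps, exact measurements and deterministic controllers. The answer depends on whether the set of possible Hessians admits a *deadlock*. This is a nonzero gradient for which no single interface is certain to have room to advance.

- If there is no deadlock, an output-feedback controller maintains the phase and converges exponentially from anywhere below the known set of possible maximizers (Theorem 1).
- If there is a deadlock, the plant starts at rest, and the Hessian set is enlarged by any amount, then no controller can guarantee even practical convergence for all such sets of maximizers (Theorem 2).
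- Suppose that the negative Hessian is within relative error $\rho$ of a nominal matrix $G$, where $G$ has nonnegative entries or $n=2$. We compute the critical value of $\rho$. When the maximizer is known to lie in a ball of the $G$-norm, we show that exact convergence fails from that value on, and we bound the optimal error from both sides (Theorem 3).
- The criterion extends to several space dimensions, with a slower rate. Its necessity there requires nonnegative inputs and an identifiability condition (Theorem 4).

For example, with nine interfaces exact convergence is impossible as soon as the curvature may vary by a factor of two, however small the ball containing the maximizer. Our controller probes with heat pulses, so we make no claim about the sinusoidal loop of [6].

The closest work on one-way search is that of Salem, Gupta and Kamble [11]. They use one-sided differences and cautious steps to optimize *separable* static costs with monotone decisions. The threshold found here is caused by coupling and does not appear in that setting. Two constants that occur below, $1/\sqrt n$ and $1/(2n-3)$, are known from orthogonal matching pursuit, through the work of Mo [12] and Tropp [13]. In particular, the inequality behind Theorem 3(a) for $G=I$ is a close relative of [12, Lemma II.2]. Those results concern a particular greedy algorithm, as does the box-splitting analysis in [14], whereas our lower bounds apply to all deterministic controllers. We also borrow the idea of sampling a plant after it settles from [15], and the use of indistinguishable objectives from oracle complexity [16].

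Sections 2 and 3 describe the plant and the problem. The controller is designed in Section 4 and analyzed in Section 5. Section 6 proves the converse, and Section 7 gives the exact threshold and the attainable neighborhood of the extremum. Section 8 treats several space dimensions. Examples and conclusions follow in Sections 9 and 10.

**Norms and Notations:** Inequalities between vectors are componentwise. The vector of ones is $\mathbf 1$, the $i$-th basis vector is $\mathbf 1_i$, and $a_+=\max\{a,0\}$. The Euclidean, sum and maximum norms are $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$. For a positive definite $G$ we set $\langle z,z'\rangle_G=z^{\top}Gz'$ and $|z|_G^2=\langle z,z\rangle_G$. The order of symmetric matrices is written $\preceq$. Double bars denote norms of functions.

## 2. One-phase Stefan Problem with Several Interfaces

Consider $n\ge2$ rods of length $L$. Rod $i$ is liquid on $[0,s_i(t)]$, and the rest of it is solid at the melting temperature. Let $u_i$ be the excess of the temperature over the melting point, multiplied by the ratio of specific heat to latent heat. Let $U_i$ be the commanded heat flux divided by the latent heat per unit volume. The model of [6] becomes

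$$
\begin{aligned}
\partial_tu_i&=\alpha_i\,\partial_{xx}u_i, \qquad 0<x<s_i(t),\\
-\alpha_i\,\partial_xu_i(0,t)&=U_i(t-D_i),\\
u_i(s_i(t),t)&=0,\\
\dot s_i(t)&=-\alpha_i\,\partial_xu_i(s_i(t),t).
\end{aligned}\tag{1}
$$

The diffusivities and delays may be unknown, but they satisfy known bounds $\alpha_i\ge\alpha>0$ and $0\le D_i\le D$. We take $U=0$ for $t<0$ and $s_i(0)>0$. Each initial profile is $C^1$, nonnegative, and zero at $s_i(0)$. We assume

$$
\theta_i^0:=s_i(0)+\int_0^{s_i(0)}u_i(x,0)\,dx<L .
$$

The plant *starts at rest* if all initial profiles vanish.

*Phase maintenance* means that $u_i\ge0$ and $s_i<L$ at all times. It gives $\partial_xu_i(s_i(t),t)\le0$, and hence

$$
\dot s_i(t)\ge0. \tag{2}
$$

We use the following classical fact, stated for instance in [10, Lemma 1]. For a bounded, piecewise continuous, nonnegative flux, (1) has a unique classical solution as long as $s_i<L$, and this solution satisfies $u_i\ge0$.

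## 3. Problem Statement

Write $\Theta=(s_1,\dots,s_n)$. The measured output is the scalar

$$
y(t)=Q(\Theta(t)).
$$

The map $Q$, its maximizer $\Theta^*$ and its maximum $y^*$ are unknown. The goal is $\Theta(t)\to\Theta^*$ with phase maintenance.

### 3.1. Class of Maps

Let $\mathcal H$ be a known compact convex set of symmetric positive definite matrices. A *prior* is a known compact set

$$
\mathcal B\subset\{z:\ \theta^0<z<L\mathbf 1\}.
$$

The class $\mathcal Q(\mathcal H,\mathcal B)$ consists of the maps $Q:\mathbb R^n\to\mathbb R$ with Lipschitz gradient such that $-\nabla^2Q\in\mathcal H$ almost everywhere and $\Theta^*\in\mathcal B$.

For such a map and any $z,z'$,

$$
\nabla Q(z)-\nabla Q(z')=H(z'-z)\quad\text{for some }H\in\mathcal H. \tag{3}
$$

For smooth $Q$ this follows by averaging the Hessian over the segment. The general case follows by mollification and compactness. If $\Lambda$ is the largest absolute entry of a matrix in $\mathcal H$, then

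$$
|\nabla Q(z)-\nabla Q(z')|_\infty\le\Lambda|z-z'|_1. \tag{4}
$$

### 3.2. Admissible Controllers

A *controller* is a deterministic rule that, for every $t$, produces $U|_{[0,t]}$ from $y|_{[0,t]}$. It is *admissible* for a class of maps if, for each map in the class, the closed loop has a global classical solution that maintains the phase and is unique on every interval $[0,t]$. By (2), the limit $\Theta(\infty)$ then exists.

Negative fluxes are allowed as long as the phase is maintained. In the impossibility results the rule may depend on all plant parameters and initial data. Those results therefore also cover controllers that measure the full state of (1).

### 3.3. Deadlocks

**Definition.** A vector $g\ne0$ is a *deadlock* of $\mathcal H$ if, for every $k=1,\dots,n$, there are $H_k\in\mathcal H$ and $w^k\in\mathbb R^n$ with

$$
H_kw^k=g,\qquad w^k\ge0,\qquad w_k^k=0. \tag{5}
$$

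To interpret this, suppose that the gradient $g$ is observed at a point $z\le\Theta^*$. By (3), each $w^k$ is a possible value of $\Theta^*-z$. The maximum has not been reached, yet any chosen interface may already be at its final position.

## 4. Control Design

### 4.1. Stefan and Delay Compensation

As in [8, 9], we work with the total energy

$$
\theta(t)=\theta^0+\int_0^tU(\tau)\,d\tau .
$$

The next lemma shows that the interfaces would come to rest at $\theta(t)$ if the heating stopped at time $t$. Set

$$
R=nL,\qquad \lambda=\frac{\alpha\pi^2}{9L^2}.
$$

**Lemma 1.** *Let $U\ge0$ be piecewise constant. As long as $\theta(t)<L\mathbf 1$, the solution of (1) exists, maintains the phase, and satisfies $\Theta(t)\le\theta(t)$ and*

$$
|\theta(t)-\Theta(t)|_1\le2e^{\lambda D}\Big(Re^{-\lambda t}+\int_0^te^{-\lambda(t-\tau)}|U(\tau)|_1\,d\tau\Big). \tag{6}
$$

***Proof.*** Integrating (1) gives

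$$
\theta_i-s_i=\int_0^{s_i}u_i\,dx+\int_{t-D_i}^tU_i\,d\tau\ge0 .
$$

Hence $s_i\le\theta_i<L$, and the solution continues. Let $\varphi(x)=\cos\frac{\pi x}{3L}$, which lies in $[\frac12,1]$ on $[0,L]$, and define

$$
V_i=\int_0^{s_i}\varphi\,u_i\,dx+\int_{t-D_i}^te^{\lambda(\tau+D_i-t)}U_i(\tau)\,d\tau .
$$

Two integrations by parts yield

$$
\dot V_i\le-\lambda V_i-\varphi(s_i)\dot s_i+e^{\lambda D_i}U_i(t)\le-\lambda V_i+e^{\lambda D}U_i(t).
$$

Since $\theta_i-s_i\le2V_i$ and $V_i(0)\le L$, integration and summation give (6). $\square$

### 4.2. A Direction of Safe Progress

**Lemma 2.** *If $\mathcal H$ has no deadlock, there is $\gamma\in(0,\frac12]$ with the following property. For every $H\in\mathcal H$ and $w\ge0$ with $\frac12\le|w|_1\le1$, there is an index $k$ such that*

$$
w'\ge0,\quad H'\in\mathcal H,\quad |H'w'-Hw|_\infty\le2\gamma\Lambda\quad\Longrightarrow\quad w'_k\ge2\gamma .
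$$

***Proof.*** Otherwise, along a sequence $\gamma\to0$, there are pairs $(H,w)$ and, for every $k$, pairs $(H_k,w^k)$ that violate the implication. The $w^k$ are bounded because $\mathcal H$ is uniformly positive definite. Along a convergent subsequence we obtain (5) with $g=Hw\ne0$, a contradiction. $\square$

### 4.3. Extremum Seeking Control Law

Choose $0<\delta\le\gamma R/n$ such that $z\ge\theta^0+\delta\mathbf 1$ for all $z\in\mathcal B$. For $j=0,1,\dots$ set

$$
R_j=(1-\gamma)^jR,\qquad \delta_j=(1-\gamma)^j\delta,\qquad a_j=\gamma\delta_j,
$$

and let

$$
\Pi=D+\frac1\lambda\ln\frac{128R}{\gamma^2\delta}. \tag{7}
$$

Time is divided into slots of length $2\Pi$. To *deliver* a vector $v\ge0$ in a slot means to apply $U=v/\Pi$ in its first half and $U=0$ in its second half. Stage $j$ consists of $n+1$ consecutive slots:

- slot $0$ delivers the advance $v^{j-1}$, where $v^{-1}=0$;
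- slot $i$, for $i=1,\dots,n$, delivers the probe $a_j\mathbf 1_i$.

Let $t_{j,i}$ be the end of slot $i$ of stage $j$, and let $y_{j,i}=y(t_{j,i})$. At the end of the stage the controller computes a gradient estimate, the set of offsets consistent with it, and the next advance:

$$
\begin{aligned}
\hat g_i^{\,j}&=(y_{j,i}-y_{j,i-1})/a_j,\\
\mathcal K_j&=\{w\ge0:\ |Hw-\hat g^{\,j}|_\infty\le\gamma\Lambda R_j\ \text{ for some }H\in\mathcal H\},\\
v_k^j&=\Big(\min_{w\in\mathcal K_j}w_k-\delta_j\Big)_+ .
\end{aligned}\tag{8}
$$

The set $\mathcal K_j$ is compact. If it is empty, we put $v^j=0$. Thus each interface advances as far as is certainly safe, less a reserve $\delta_j$ for all future probes. The law measures neither the temperatures nor the interface positions.

## 5. Convergence Analysis

**Theorem 1.** *Assume that $\mathcal H$ has no deadlock, and let $\mathcal B$ be any prior. The controller (7)–(8) is admissible for $\mathcal Q(\mathcal H,\mathcal B)$. For every map in this class and all $t\ge0$, it gives $U(t)\ge0$, $\Theta(t)\le\Theta^*$, and*

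$$
|\Theta^*-\Theta(t)|_1\le8Re^{-\mu t},\qquad y^*-y(t)\le32\Lambda R^2e^{-2\mu t},\qquad \mu=\frac{\gamma}{2(n+1)\Pi}. \tag{9}
$$

*Moreover, $0\le u_i(x,t)\le Ce^{-\mu t}$ with $C$ independent of $Q$.*

***Proof.*** Let $\theta^j=\theta(t_{j,0})$ and $\vartheta^j=\Theta^*-\theta^j$, so that $\vartheta^{j+1}=\vartheta^j-a_j\mathbf 1-v^j$. Steps 1 and 2 prove by induction that

$$
\vartheta^j\ge\delta_j\mathbf 1,\qquad|\vartheta^j|_1\le R_j. \tag{10}
$$

This holds for $j=0$.

**Step 1:** *Contraction under accurate samples.* Assume (10) at index $j$, and assume that

$$
|y_{j,i}-Q(\theta(t_{j,i}))|\le\nu_j:=\tfrac14\gamma\Lambda R_ja_j,\qquad i=0,\dots,n. \tag{11}
$$

We prove (10) at index $j+1$ without using the plant dynamics.

By (4) and (11),

$$
|\hat g^{\,j}-\nabla Q(\theta^j)|_\infty\le n\Lambda a_j+2\nu_j/a_j\le\gamma\Lambda R_j .
$$

By (3), $\nabla Q(\theta^j)=H\vartheta^j$ for some $H\in\mathcal H$. Hence $\vartheta^j\in\mathcal K_j$. It follows that $v^j\le\vartheta^j-\delta_j\mathbf 1$, and therefore

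$$
\vartheta^{j+1}\ge(\delta_j-a_j)\mathbf 1=\delta_{j+1}\mathbf 1 .
$$

If $|\vartheta^j|_1\le R_j/2$, then $|\vartheta^{j+1}|_1\le R_j/2\le R_{j+1}$. Otherwise apply Lemma 2 to $H$ and $w=\vartheta^j/R_j$. Every element of $\mathcal K_j/R_j$ satisfies its premise. So for some $k$ we have $v_k^j\ge2\gamma R_j-\delta_j\ge\gamma R_j$, and again $|\vartheta^{j+1}|_1\le R_{j+1}$.

**Step 2:** *Accuracy of the samples.* Assume (10) at indices $0,\dots,j$. Since $a_j\le\delta_j$, we have $\theta(t)\le\Theta^*<L\mathbf 1$ until the end of stage $j$. Thus Lemma 1 applies.

The total heat delivered in a stage $m$ with $1\le m\le j$ is at most $R_{m-1}\le2R_m$. For $m=0$, this heat and the initial term $R$ in (6) together amount to at most $2R_0$. At a sampling time of stage $j$, all heat already delivered in stage $m$ is at least $(j-m+1)\Pi$ old. Using $R_m\le2^{j-m}R_j$ and $e^{-\lambda\Pi}\le\frac14$, we obtain at such a time

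$$
|\theta-\Theta|_1\le2e^{\lambda D}\sum_{m=0}^j2R_me^{-\lambda(j-m+1)\Pi}\le8e^{\lambda(D-\Pi)}R_j=\frac{\gamma^2\delta_j}{16}. \tag{12}
$$

On the segment from $\Theta$ to $\theta$, (4) gives $|\nabla Q|_\infty\le2\Lambda R_j$. Consequently

$$
|Q(\Theta)-Q(\theta)|\le\tfrac18\gamma^2\Lambda R_j\delta_j=\tfrac12\nu_j. \tag{13}
$$

This proves (11) and closes the induction. In particular $\Theta\le\theta\le\Theta^*$ for all time, and the controller is admissible.

**Step 3:** *Exponential convergence.* At the sampling times of stage $j$, (10) and (12) give $|\Theta^*-\Theta|_1\le2R_j$. By (2) this quantity is nonincreasing, and initially it is at most $R$. It is therefore at most $4R_j$ throughout stage $j$.

During that stage $t\le2(n+1)\Pi(j+1)$, so $R_j\le2R_{j+1}\le2Re^{-\mu t}$. This proves the first bound in (9). The second follows from $y^*-y\le\frac\Lambda2|\Theta^*-\Theta|_1^2$.

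Finally, $U_i(t)\le4Re^{-\mu t}/\Pi$ and $\mu\le\lambda/4$. For large $C$, the function

$$
Ce^{-\mu t}\cos\frac{\pi(x+L)}{6L}
$$

is a supersolution of the heat equation in (1). It dominates $u_i$ at $t=0$ and at $x=s_i(t)$, and it has a larger incoming flux at $x=0$. The maximum principle gives the temperature bound. $\square$

**Remark 1 (bounded noise).** Suppose that the samples have errors of size at most a known $\nu>0$. Let $J$ be the first index with $\nu_J<2\nu$, and stop heating after delivering $v^{J-1}$. By (13), condition (11) holds for $j<J$. There is therefore no overshoot, and

$$
|\Theta^*-\Theta(\infty)|_1\le R_J\le\sqrt{8R\nu/(\gamma^2\Lambda\delta)} .
$$

## 6. Necessity of the Deadlock Condition

The lower bounds use $n$ maps that agree on a box. The controller has to choose a face through which to leave the box before it can tell the maps apart.

**Lemma 3.** *Let $\bar z>\Theta(0)$, and let $Q_1,\dots,Q_n$ agree on the box $\{z:\Theta(0)\le z\le\bar z\}$. For every controller admissible for these maps, one of the following holds:*

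*(A) the trajectory $\Theta$ is the same for all $n$ maps and stays in the box;*

*(B) for some $k$, the trajectory for $Q_k$ satisfies $s_k(\infty)>\bar z_k$.*

***Proof.*** While the solution for $Q_1$ stays in the box, it also solves the closed loop for every other $Q_k$. By uniqueness it is the solution for those maps. If no $s_k$ ever reaches $\bar z_k$, then (A) holds.

Otherwise let $t_0$ be the first time at which some $s_k$ equals $\bar z_k$, and consider the solution for this $Q_k$. Since $s_k$ has moved, $u_k$ is not identically zero before $t_0$. The strong maximum principle gives $u_k>0$ for $0<x<s_k(t)$ and $t\ge t_0$. If $s_k$ were constant after $t_0$, Hopf's lemma would give $\partial_xu_k(s_k,t)<0$, contradicting the last line of (1). Together with (2), this proves (B). $\square$

Let $\mathcal H_\varepsilon$ be the set of symmetric matrices within spectral distance $\varepsilon$ of $\mathcal H$. We take $\varepsilon$ small enough that these matrices are positive definite.

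**Theorem 2.** *Assume that the plant starts at rest and that $\mathcal H$ has a deadlock. For every such $\varepsilon>0$ there are a prior $\mathcal B$, a number $b>0$, and $C^\infty$ maps $Q_1,\dots,Q_n\in\mathcal Q(\mathcal H_\varepsilon,\mathcal B)$ with the following property. Every admissible controller has $|\Theta(\infty)-\Theta^*|\ge b$ for at least one of these maps.*

***Proof.*** Take $g,H_k,w^k$ as in (5). Scale $g$ and the $w^k$ so that $\theta^0+2\max_k|w^k|\,\mathbf 1<L\mathbf 1$.

**Step 1:** *Joining the quadratics.* Let $r_1=\frac12\min_k|w^k|$ and $0<r_0<r_1/3$. Fix a smooth $\zeta_0:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define

$$
\zeta(z)=\zeta_0\Big(\frac{\ln(|z|/r_0)}{\ln(r_1/r_0)}\Big),\qquad
P_k(z)=g^\top z-\tfrac12z^\top\big[H_1+\zeta(z)(H_k-H_1)\big]z, \tag{14}
$$

with $\zeta(0)=0$. We have $|z||\nabla\zeta|+|z|^2|\nabla^2\zeta|\le C/\ln(r_1/r_0)$. Hence, uniformly in $z$,

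$$
-\nabla^2P_k=(1-\zeta)H_1+\zeta H_k+\mathcal O\big(1/\ln(r_1/r_0)\big).
$$

For small $r_0$ this matrix belongs to $\mathcal H_\varepsilon$. The $P_k$ agree on $|z|\le r_0$. For $|z|>r_1$ we have $\nabla P_k=g-H_kz$, so the maximizer of $P_k$ is $w^k$.

**Step 2:** *The forced error.* Put $b=r_0/\sqrt n$ and $Q_k(z)=P_k(z-\theta^0-b\mathbf 1)$. Let $\mathcal B$ consist of the maximizers $\theta^0+b\mathbf 1+w^k$. Since $\Theta(0)=\theta^0$, Lemma 3 applies with $\bar z=\theta^0+2b\mathbf 1$.

In case (A), the error is at least $|w^k|-r_0\ge b$. In case (B), $s_k(\infty)>\theta_k^0+2b$, while $\Theta_k^*=\theta_k^0+b$. $\square$

**Corollary 1.** *For a plant that starts at rest, the following are equivalent:*

1. *$\mathcal H$ has no deadlock.*
2. *For some $\varepsilon>0$ and every prior, an admissible controller converges exponentially to $\Theta^*$ on $\mathcal Q(\mathcal H_\varepsilon,\mathcal B)$.*
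3. *For some $\varepsilon>0$, every prior and every $b>0$, an admissible controller achieves $|\Theta(\infty)-\Theta^*|<b$ on $\mathcal Q(\mathcal H_\varepsilon,\mathcal B)$.*

***Proof.*** If every $\mathcal H_\varepsilon$ had a deadlock, normalizing $|g|=1$ and letting $\varepsilon\to0$ would give a deadlock of $\mathcal H$. So 1 implies 2 by Theorem 1. Clearly 2 implies 3, and 3 implies 1 by Theorem 2. $\square$

## 7. The Exact Threshold and the Attainable Neighborhood of the Extremum Point

Theorem 2 uses a specially placed prior and gives no useful estimate of the error. We now remove both limitations for the uncertainty sets

$$
\mathcal H(G,\rho)=\{H:\ (1-\rho)G\preceq H\preceq(1+\rho)G\},\qquad0<\rho<1,
$$

where $G$ is symmetric positive definite. Define

$$
d_k=\sqrt{(G^{-1})_{kk}},\qquad \sigma=\Big(\sum_{i,k}G_{ik}\,d_id_k\Big)^{-1/2}. \tag{15}
$$

The least worst-case error is

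$$
\mathcal E=\inf_{\text{admissible controllers}}\ \ \sup_{Q\in\mathcal Q(\mathcal H(G,\rho),\mathcal B)}|\Theta(\infty)-\Theta^*|_G .
$$

**Theorem 3.** *Assume that $G$ has nonnegative entries, or that $n=2$. Let the initial data be arbitrary, as in Section 2.*

*(a) If $\rho<\sigma$, then $\mathcal H(G,\rho)$ has no deadlock. The conclusions of Theorem 1 therefore hold for every prior.*

*(b) Let $\rho\ge\sigma$, and let the prior be $\mathcal B=\{z:|z-c|_G\le r\}$ with $r>0$. Then every admissible controller has $\Theta(\infty)\ne\Theta^*$ for some map in the class, and*

$$
\frac{1-\sigma/\rho}{\sqrt{1-\sigma^2}}\;r\ \le\ \mathcal E\ \le\ \frac{1-\sigma/\rho}{1-\sigma}\;r. \tag{16}
$$

At $\rho=\sigma$, every positive accuracy can be guaranteed but exact convergence cannot. If $G$ has nonnegative entries, then $\sigma\le n^{-1/2}$, so the two sides of (16) differ by a factor $1+\mathcal O(n^{-1/2})$.

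***Proof.*** Lengths, angles and orthogonality in this proof refer to $\langle\cdot,\cdot\rangle_G$. The vectors

$$
\xi=\sigma d,\qquad \mathbf n_k=G^{-1}\mathbf 1_k/d_k
$$

have unit length and satisfy

$$
\langle\mathbf n_k,z\rangle_G=z_k/d_k,\qquad\langle\mathbf n_k,\xi\rangle_G=\sigma. \tag{17}
$$

Under either hypothesis, $G\xi\ge0$ and $\sigma<1$. Indeed, for nonnegative entries the first claim is immediate, and $G_{kk}d_k^2\ge1$ gives $\sigma\le n^{-1/2}$. For $n=2$, direct calculation gives $Gd>0$ and

$$
\sigma^2=\frac12\Big(1-\frac{G_{12}}{\sqrt{G_{11}G_{22}}}\Big). \tag{18}
$$

**Step 1:** *No deadlock below $\sigma$.* If $Hw=g$ with $H\in\mathcal H(G,\rho)$, then $|G^{-1}g-w|_G\le\rho|w|_G$. Completing the square turns this into

$$
|w-m|_G\le\rho|m|_G,\qquad m=\frac{G^{-1}g}{1-\rho^2}. \tag{19}
$$

Suppose that $g$ is a deadlock. Since $w_k^k=0$, (17) and (19) give $|m_k|\le\rho\,d_k|m|_G$ for every $k$. If $G$ has nonnegative entries, then

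$$
|m|_G^2\le\sum_{i,k}G_{ik}|m_i||m_k|\le\frac{\rho^2}{\sigma^2}|m|_G^2,
$$

so $\rho\ge\sigma$.

If $n=2$, then $w^1$ and $w^2$ are positive multiples of $\mathbf 1_2$ and $\mathbf 1_1$. By (18), the angle between them is $2\arcsin\sigma$. By (19), each makes an angle of at most $\arcsin\rho$ with $m$. Again $\rho\ge\sigma$. This proves (a).

**Step 2:** *Maps that agree on an entire orthant.* Let $\rho=\sin\psi$ and $\sigma=\sin\phi$, with $0<\phi\le\psi<\pi/2$. By (17), there are unit vectors $\eta_k$ orthogonal to $\xi$ such that

$$
\mathbf n_k=\sin\phi\;\xi+\cos\phi\;\eta_k .
$$

With $\omega=\pi/4-\psi/2$, define

$$
\bar z=c-r\cot\psi\;\xi,\qquad z^k=c-r\eta_k,\qquad p_k=\cos\omega\;\xi+\sin\omega\;\eta_k,
$$

and

$$
Q_k(\bar z+w)=r\cot\psi\,\langle\xi,w\rangle_G-\frac{1-\rho}{2}|w|_G^2-\rho\,\big(\langle p_k,w\rangle_G\big)_+^2. \tag{20}
$$

The gradient of $Q_k$ is Lipschitz. Almost everywhere, its negative Hessian equals either $(1-\rho)G$ or $(1-\rho)G+2\rho\,Gp_kp_k^\top G$. Both matrices belong to $\mathcal H(G,\rho)$.

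We check that $z^k\in\mathcal B$ is the maximizer. Use polar coordinates in the plane with orthonormal basis $(\xi,\eta_k)$. The vector

$$
w=z^k-\bar z=r\cot\psi\;\xi-r\eta_k
$$

has length $r/\rho$ and polar angle $-\psi$. Since $\omega+\psi<\pi/2$, we have $\langle p_k,w\rangle_G>0$. The reflection of $w$ across the line of $p_k$ has polar angle $2\omega+\psi=\pi/2$, so

$$
2\langle p_k,w\rangle_G\,p_k-w=(r/\rho)\,\eta_k .
$$

Consequently

$$
G^{-1}\nabla Q_k(z^k)=r\cot\psi\;\xi-w-\rho\big(2\langle p_k,w\rangle_G\,p_k-w\big)=0 .
$$

Next, $\mathbf n_k$ has polar angle $\pi/2-\phi>\omega>0$. Hence $p_k$ is a nonnegative combination of $\xi$ and $\mathbf n_k$, which gives $Gp_k\ge0$. The last term of (20) therefore vanishes for $w\le0$. All $n$ maps agree on the orthant $\{z\le\bar z\}$.

Finally, $\sigma\cot\psi<1$ gives

$$
\bar z_k>c_k-rd_k=\min_{z\in\mathcal B}z_k>s_k(0).
$$

So Lemma 3 applies.

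**Step 3:** *The lower bound.* In case (B) of Lemma 3, (17) gives

$$
|\Theta(\infty)-z^k|_G\ge\langle\mathbf n_k,\Theta(\infty)-z^k\rangle_G>\langle\mathbf n_k,\bar z-z^k\rangle_G=\frac r\rho\sin(\psi-\phi). \tag{21}
$$

In case (A), the limit $\Theta(\infty)$ is common to all the maps. We have $\xi=\sum_k\beta_k\mathbf n_k$, where the coefficients $\beta_k=d_k(G\xi)_k$ are nonnegative and not all zero. Projecting orthogonally to $\xi$ yields $\sum_k\beta_k\eta_k=0$. Hence some $k$ satisfies $\langle\eta_k,\Theta(\infty)-c\rangle_G\ge0$. For this $k$,

$$
|\Theta(\infty)-z^k|_G\ge\langle\eta_k,\Theta(\infty)-z^k\rangle_G\ge r>\frac r\rho\sin(\psi-\phi).
$$

In both cases the error is strictly positive, even when $\psi=\phi$. Moreover,

$$
\rho=\sin(\psi-\phi)\cos\phi+\cos(\psi-\phi)\sin\phi\le\sin(\psi-\phi)\sqrt{1-\sigma^2}+\sigma .
$$

This gives the left side of (16).

**Step 4:** *The upper bound.* We regularize the map so that it falls below the threshold. Fix $0<\tau<\sigma/\rho$ and set

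$$
\tilde Q(z)=\tau Q(z)-\frac{1-\tau}2|z-c|_G^2 .
$$

Its negative Hessian lies in $\mathcal H(G,\tau\rho)$, which has no deadlock by (a).

Let $\tilde z$ be the maximizer of $\tilde Q$. The inequalities $\tilde Q(\tilde z)\ge\tilde Q(\Theta^*)$ and $Q(\tilde z)\le Q(\Theta^*)$ imply $|\tilde z-c|_G\le|\Theta^*-c|_G$. Hence $\tilde z\in\mathcal B$. By (3), the equation $\nabla\tilde Q(\tilde z)=0$ reads

$$
\big(\tau H+(1-\tau)G\big)(\Theta^*-\tilde z)=(1-\tau)G(\Theta^*-c)
$$

for some $H\in\mathcal H(G,\rho)$. Multiplying by $(\Theta^*-\tilde z)^\top$ gives

$$
|\Theta^*-\tilde z|_G\le\frac{1-\tau}{1-\tau\rho}\,r. \tag{22}
$$

Now run the law (8) designed for $\mathcal H(G,\tau\rho)$, sampling the computable signal

$$
\tau y(t)-\frac{1-\tau}2|\theta(t)-c|_G^2
$$

in place of $y$. Fix $J$, and stop heating after delivering $v^{J-1}$.

A sample differs from $\tilde Q(\theta)$ by $\tau|Q(\Theta)-Q(\theta)|\le C|\theta-\Theta|_1$, with $C$ uniform over the class. The two inequalities in (12) remain valid when $\Pi$ is increased. We may therefore choose $\Pi$ so large that (11) holds for $\tilde Q$ at every stage $j<J$ of the induction in Theorem 1.

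That induction and Lemma 1 give phase maintenance, $\Theta(\infty)=\theta^J$, and $|\tilde z-\theta^J|_1\le R_J$. Combining this with (22), and letting $J\to\infty$ and then $\tau\to\sigma/\rho$, proves the right side of (16). $\square$

**Remark 2.** The maps (14) and (20) are exactly quadratic near their maximizers, so they are locally quadratic in the sense used in ES. Their gradients also agree on the boxes used above, so measuring $\nabla Q(\Theta(t))$ would not help. The lower bounds do use the freedom of the Hessian to vary with position. They make no assertion about a map known to be globally quadratic.

## 8. Stefan Problem in Several Space Dimensions

We now place all heaters in one body, so that the melted regions may merge and change topology. Let $\Omega\subset\mathbb R^N$ be a bounded, connected, smooth domain. The enthalpy $h$ satisfies

$$
\partial_th=\alpha\Delta u+\sum_{i=1}^nU_i(t)f_i,\qquad u=(h-1)_+,\qquad h(0)=\chi_0, \tag{23}
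$$

with zero normal derivative of $u$ on $\partial\Omega$. Here $0\le\chi_0\le1$, and the heater profiles $f_i$ are bounded, nonnegative and of integral one. In this section inputs are nonnegative, piecewise continuous and undelayed. The liquid fraction is $\chi=\min\{h,1\}$.

We use the standard weak theory [18]. Problem (23) has a unique weak solution with $h\in C([0,\infty);L^1)$ and $u\in L^2_{\rm loc}([0,\infty);H^1)$. Solutions are ordered when their initial data and sources are ordered, and

$$
\frac12\frac d{dt}\|u\|_{L^2}^2+\alpha\|\nabla u\|_{L^2}^2=\sum_iU_i\int_\Omega f_iu. \tag{24}
$$

Let $\theta(t)=\int_0^tU\,d\tau$. Fix $0<R<|\Omega|-\int_\Omega\chi_0$, and put $\mathcal D=\{\theta\ge0:|\theta|_1\le R\}$. The next lemma uses the classical reduction to an obstacle problem [19].

**Lemma 4.** *There are liquid fractions $\chi_\theta$, $\theta\in\mathcal D$, and constants $C_1,\lambda_1>0$, all independent of the input, with the following properties. Whenever $\theta(t)\le\theta'\in\mathcal D$,*

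$$
\chi(t)\le\chi_{\theta'},\qquad\|\chi_{\theta'}-\chi(t)\|_{L^1}=|\theta'-\theta(t)|_1+\|u(t)\|_{L^1}, \tag{25}
$$

$$
\|u(t)\|_{L^1}\le C_1\int_0^te^{-\lambda_1(t-\tau)}|U(\tau)|_1\,d\tau. \tag{26}
$$

*Moreover, $\chi(t)$ is nondecreasing in $t$.*

***Proof.*** For each $t_0$, the function $\chi(t_0)\le h(t_0)$ is a stationary solution without sources. Comparison shows that $\chi$ is nondecreasing.

By conservation of enthalpy, $u$ vanishes on a set of measure at least $|\Omega|-\int\chi_0-R>0$. Poincaré's inequality then gives $\alpha\|\nabla u\|_{L^2}^2\ge\lambda_1\|u\|_{L^2}^2$. Thus (24) implies (26).

Consider an input of total $\theta'$ that vanishes after a finite time. Then $u$ decays exponentially and $\chi$ increases to a limit $\chi_\infty$. By (24), the function $W=\alpha\int_0^\infty u\,dt$ lies in $H^1$. It satisfies

$$
\chi_\infty-\Delta W=\chi_0+\sum_i\theta_i'f_i,\qquad W\ge0,\qquad(1-\chi_\infty)W=0, \tag{27}
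$$

where the equation holds in the weak Neumann sense.

Let $(\tilde\chi_\infty,\tilde W)$ come from another such input with the same total. Testing the difference of the equations with $W-\tilde W$ gives

$$
\|\nabla(W-\tilde W)\|_{L^2}^2=-\int_\Omega\big[(1-\tilde\chi_\infty)W+(1-\chi_\infty)\tilde W\big]\le0 .
$$

Hence $\chi_\infty=\tilde\chi_\infty$, and we call this function $\chi_{\theta'}$.

Any input with $\theta(t)\le\theta'$ can be continued after time $t$ to one of total $\theta'$. Monotonicity and conservation of enthalpy then give (25). $\square$

Let the output be $y=F(\chi(t))$, where $F$ is an unknown functional of the liquid fraction. Its static map is $\theta\mapsto F(\chi_\theta)$. A prior is now a compact subset of the interior of $\mathcal D$, and $\theta^*$ denotes the maximizer.

**Theorem 4.** *(a) Assume that $\mathcal H$ has no deadlock, and fix a prior $\mathcal B$ and a constant $K>0$. There is a controller that measures only $y$ and achieves*

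$$
\chi(t)\le\chi_{\theta^*},\qquad\|\chi_{\theta^*}-\chi(t)\|_{L^1}\le Ce^{-\mu_1\sqrt t}
$$

*for some $C,\mu_1>0$. This holds for every $F$ that is $K$-Lipschitz in $L^1$ and whose static map is the restriction of a member of $\mathcal Q(\mathcal H,\mathcal B)$.*

*(b) Assume that $\mathcal H$ has a deadlock, and that there is a Lipschitz map $M:L^1(\Omega)\to\mathbb R^n$ with $M(\chi_\theta)=\theta$ on $\mathcal D$. For every small $\varepsilon>0$ there are a prior $\mathcal B$, a number $b>0$, and $n$ Lipschitz functionals whose static maps extend to members of $\mathcal Q(\mathcal H_\varepsilon,\mathcal B)$, with the following property. Every controller with $U\ge0$ and unique closed-loop solutions has $\liminf_{t\to\infty}|\theta(t)-\theta^*|\ge b$ for at least one of these functionals.*

***Proof.*** (a) Use (8) with $\theta^0=0$ and the present $R$. In stage $j$, replace $\Pi$ by $\Pi_j=\Pi_0+j\lambda_1^{-1}\ln4$. By Lemma 4, the samples of that stage satisfy

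$$
|y-F(\chi_{\theta(t)})|\le KC_1Re^{-\lambda_1\Pi_0}4^{-j}.
$$

Since $\nu_j\ge4^{-j}\nu_0$, this gives (11) for large $\Pi_0$. Step 1 of Theorem 1 then yields (10) by induction, and in particular $\theta(t)\le\theta^*$.

By (25) and (26), $\|\chi_{\theta^*}-\chi(t)\|_{L^1}=\mathcal O(R_j)$ at the end of stage $j$. This quantity is nonincreasing, and stage $j$ ends at a time $\mathcal O((j+1)^2)$. The stated rate follows.

(b) Take the maps $P_k$ of (14), with $g$ scaled to be small. Let $K_M$ be the Lipschitz constant of $M$, and choose $b>0$ with $(2nK_M+\sqrt n)b\le r_0$. Set

$$
F_k(\chi)=P_k(M(\chi)-b\mathbf 1).
$$

This functional is Lipschitz on the set of liquid fractions. Its static map is $P_k(\theta-b\mathbf 1)$, whose maximizer $b\mathbf 1+w^k$ lies in the interior of $\mathcal D$.

While $\theta(t)\in[0,2b]^n$, we have

$$
|M(\chi(t))|\le K_M\|\chi(t)-\chi_0\|_{L^1}\le2nK_Mb,
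$$

so the $n$ outputs coincide. If $\theta$ stays in this cube, the error is at least $|w^k|-\sqrt n\,b\ge b$. Otherwise some $\theta_k$ is the first to reach $2b$. For $F_k$ it then remains at least $b$ above $\theta_k^*$. $\square$

**Remark 3.** The map $M$ exists if $N\ge2$, the $f_i$ are radial about distinct centers $x_i$ and compactly supported in $\Omega$, and every $\chi_\theta$ vanishes near $\partial\Omega$. Choose harmonic polynomials with $\varphi_k(x_k)=1$ and $\varphi_k(x_i)=0$ for $i\ne k$. Real parts of Lagrange polynomials, in a planar projection that separates the centers, have this property. Testing (27) with $\varphi_k$ and using the mean value property gives

$$
\theta_k=\int_\Omega\varphi_k\,(\chi_\theta-\chi_0).
$$

These are Richardson's moments [20].

## 9. Examples

### 9.1. Bounded Condition Number

Known curvature bounds of ratio $\kappa$ correspond to a multiple $G$ of the identity, with $\rho=(\kappa-1)/(\kappa+1)$ and $\sigma=1/\sqrt n$. When the prior is a ball, Theorem 3 shows that exact convergence can be guaranteed if and only if

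$$
\kappa<\kappa_n=\frac{\sqrt n+1}{\sqrt n-1}.
$$

| $n$ | 2 | 3 | 4 | 9 | 100 |
|---|---|---|---|---|---|
| $\kappa_n$ | $3+2\sqrt2$ | $2+\sqrt3$ | $3$ | $2$ | $11/9$ |

For $n=9$ and $\kappa=3$, the best controller leaves a worst-case error between 35% and 50% of the radius of the prior. For $n=100$ and $\kappa=3/2$, it leaves between 50% and 56%.

Below the threshold, with $G=I$, Lemma 2 holds with

$$
\gamma=\frac{\sigma-\rho}{56n}.
$$

To see this, define $m$ and $m'$ from $Hw$ and $H'w'$ as in (19). Since $w\ge0$, all entries of $m$ are at least $-\rho|m|$. The entry of largest modulus is therefore positive, and it satisfies $m_k\ge\sigma|m|$. Also $|m|\ge1/(4\sqrt n)$ and $(1+\rho)|m'-m|\le12\gamma\sqrt n$. Hence

$$
w_k'\ge m_k'-\rho|m'|\ge\frac{\sigma-\rho}{4\sqrt n}-12\gamma\sqrt n\ge2\gamma .
$$

### 9.2. Complementary Interfaces

Suppose that all matrices in $\mathcal H$ have nonpositive off-diagonal entries. This means that advancing one interface never reduces the benefit of advancing another. Then (5) would give $g_k=(H_kw^k)_k\le0$ for every $k$. This contradicts $g^\top w^1=(w^1)^\top H_1w^1>0$. So Theorem 1 applies at every condition number.

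### 9.3. Weak Coupling of Unknown Sign

Let $n\ge3$. Let $\mathcal H$ consist of the symmetric matrices with unit diagonal and off-diagonal entries in $[-\beta,\beta]$, where $\beta<1/(n-1)$. This set has a deadlock if and only if $\beta\ge1/(2n-3)$.

Given a deadlock, let $w_i^k=A>0$ be the largest entry among all the vectors in (5). Row $i$ of $H_kw^k=g$ gives $g_i\ge(1-(n-2)\beta)A$. Row $i$ of $H_iw^i=g$ gives $g_i\le(n-1)\beta A$. Hence $\beta\ge1/(2n-3)$.

Conversely, take $w^k=\mathbf 1-\mathbf 1_k$. Give $H_k$ the off-diagonal entries $1/(2n-3)$ in row and column $k$, and $-1/(2n-3)$ elsewhere. Then $H_kw^k=\frac{n-1}{2n-3}\mathbf 1$ for every $k$.

By Theorem 2, even strict diagonal dominance of the Hessian does not guarantee that the problem is solvable.

## 10. Conclusions

With several melting interfaces, phase maintenance limits what extremum seeking can achieve. If the set of possible Hessians has no deadlock, the map output alone suffices for exponential convergence of the nonlinear delayed closed loop. For curvature bounds of ratio $\kappa$ and a maximizer known to lie in a ball, exact convergence can be guaranteed precisely when $\kappa<(\sqrt n+1)/(\sqrt n-1)$. Above that value a fixed fraction of the initial uncertainty cannot be removed by any deterministic controller, even with full state and gradient measurements.

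Three questions remain open: the exact constant in (16) for fixed $n$, the optimal convergence rate below the threshold, and a closed formula for the threshold when $n\ge3$ and $G$ has negative entries.
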